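# Grid-Forming Storage Networks: The Attainable Curves of Worst-Mode Damping Versus Droop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how worst-mode damping can depend on a common droop gain in the linear, lossless, reduced-order storage model of Chatterjee et al. In every such network, the smallest decay rate is a positive superposition of Bode's gain–phase kernels. Conversely, every bounded continuous superposition is a locally uniform limit of decay-rate curves of star networks with identical storage units. The same holds for the arcsine of the smallest damping ratio, with the converse valid up to a scale factor. Damping can therefore reverse arbitrarily often, and by arbitrarily large factors, within any droop range. Nevertheless, damping verified on a whole range guarantees an explicit fraction of it at every other gain, and this network-independent fraction is optimal. If only $k$ gains in a fixed range are tested on a network with $n$ states, the best fraction guaranteed by the tested values has order $\min\{1,k/n\}$.

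## I. Introduction

Storage units behind grid-forming inverters (GFMs) can damp the oscillations of synchronous generators (SGs). Their effect is set by the active power–frequency droop gain $m$, which is the droop setting divided by the unit size. Planners thus need to know how damping changes when the droop is retuned or the units are enlarged.

Chatterjee et al. [1] derived a lower bound on $m$ that is necessary for a further decrease of $m$ to improve an inter-area mode. In their simulations, damping rises as $m$ falls and then reverses at a critical gain. Can this picture be strengthened to a general threshold theorem? If not, what can be guaranteed for all networks?

Earlier descriptions of the whole damping curve need special structure. Wang et al. [2] compute it for frequency shaping control when all buses have proportional dynamics. Main and Krenk [3] approximate it for structures with viscous dampers by interpolating between free and locked modes.

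The closest mathematical results concern holomorphic matrix families. Vesentini [4] proved that their spectral radius is logarithmically subharmonic. Słodkowski [5] realized analytic set-valued functions as spectra of operator families, which carry no network structure. Two-point spectral Schwarz lemmas appear in [6]–[8], and we borrow the $N$-th root behavior of the extremal examples in [8]. Boyd and Desoer [9] derived feedback limitations from subharmonicity in the frequency variable.

In this paper, we treat the droop gain as a complex variable and obtain three results for the model of [1].

- Theorem 1 characterizes the bounded continuous limits of worst-mode decay-rate curves, and those of damping-angle curves up to scale. In particular, there need not be a single critical gain.
- Theorem 2 gives the optimal network-independent guarantee outside a verified droop range.
- Theorem 3 gives the sharp order of the guarantee from a finite sweep. Its proof extends the two-point Schwarz estimate to $k$ points and gains a factor of order $k$ for $k\le n$.

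The guarantees concern the worst of all eigenvalues, not one tracked mode. For damping ratios, sharpness is proved in the limit of light damping.

Section II collects classical tools, and Section III describes the model. Section IV contains the results, Section V evaluates them, and Section VI concludes.

## II. Preliminaries

**Notations.** We write $\mathrm j=\sqrt{-1}$ and $\mathbb P=\{z:\Re z>0\}$. Throughout, $0<a<b<\infty$. The Green function of $\mathbb P$ is
$$g(m,\xi)=\ln\left|\frac{m+\bar\xi}{m-\xi}\right|.$$
For positive arguments, this is the kernel of Bode's gain–phase relation [10], and
$$\int_0^\infty g(m,r)\,\frac{dm}{m}=\frac{\pi^2}{2}.\tag{1}$$
Let $\mathcal B$ be the class of bounded continuous functions on $(0,\infty)$ of the form
$$f(m)=\int_0^\infty\ln\left|\frac{m+r}{m-r}\right|d\nu(r),\tag{2}$$
where $\nu$ is a nonnegative Borel measure on $(0,\infty)$.

We use three standard facts, all found in [11].

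- **(F1)** If $Y$ is a holomorphic, invertible matrix function, the logarithm of its spectral radius is subharmonic [4].
- **(F2)** Let a superharmonic function on a subdomain of $\mathbb P$ be bounded below. If its lower limit is nonnegative at all but finitely many boundary points, counting $\infty$, then it is nonnegative.
- **(F3)** A nonnegative continuous superharmonic function $v$ on $\mathbb P$ is the sum of a nonnegative harmonic function and $\int g(\cdot,\xi)\,d\nu(\xi)$, where $\nu=-\Delta v/(2\pi)$.

We also need Foster's expansion [12] with complex coefficients.

**Proposition 1.** *Let $B(x)=\prod_{p=1}^k\frac{x-x_p}{x+\bar x_p}$ with $k\ge1$ and $x_p\in\mathbb P$. Then*
$$\frac{1+B(x)}{1-B(x)}=d_0x+\mathrm j\tau_0+\sum_{p=1}^{k-1}\frac{d_p}{x-\mathrm j\tau_p},$$
*where all $d_p>0$, all $\tau_p$ are real, and $\tau_1,\dots,\tau_{k-1}$ are distinct.*

*Proof.* The left side is rational of degree $k$ and has a pole at $\infty$. Its real part is positive on $\mathbb P$ and negative on $-\mathbb P$. Hence all poles lie on the extended imaginary axis, are simple, and have positive coefficients. The remaining constant is imaginary because the function is imaginary on that axis. ∎

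## III. System Description

### A. State-Space Representation

Consider $n_g\ge1$ SGs and $n_i\ge1$ GFMs with common droop gain $m$. As in [1], measurement filters and voltage dynamics are neglected. The state matrix has order $n=2n_g+n_i$ and is
$$A(m)=\begin{bmatrix}0&I&0\\-M^{-1}K_{gg}&-M^{-1}D&-M^{-1}K_{gi}\\-mK_{ig}&0&-mK_{ii}\end{bmatrix},\tag{3}$$
with diagonal inertia $M\succ0$ and diagonal damping $D\succeq0$. A *network* is a system (3) satisfying the following condition, which the hypotheses of [1] imply.

**Assumption 1 (Network).** *The matrix $K=\begin{bmatrix}K_{gg}&K_{gi}\\K_{ig}&K_{ii}\end{bmatrix}$ is real, symmetric and positive definite.*

Unequal gains in fixed proportions also reduce to (3), by a diagonal rescaling of the GFM angles.

### B. Worst-Mode Damping

Taking minima over all eigenvalues $\lambda$ of $A(m)$, define the decay rate, damping angle and damping ratio by
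$$\sigma(m)=\min(-\Re\lambda),\qquad\phi(m)=\min\left(\tfrac\pi2-|\arg(-\lambda)|\right),\qquad\zeta(m)=\sin\phi(m).$$

### C. Star Networks

A *star network* has $n_i=n_g$ and
$$D=0,\qquad K_{ii}=\gamma I,\qquad K_{gi}=-\gamma I,\qquad K_{gg}=K_0+\gamma I.$$
Here $\gamma>0$, and $K_0$ is the weighted Laplacian of a star plus a positive diagonal matrix. Physically, the SGs form a star, each is tied to an infinite bus, and each has one identical storage unit. All line susceptances are positive, so Assumption 1 holds.

A continuous function $f$ is *realizable on $[a,b]$* if, for every $\eta>0$, there is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0)$ and every $\omega>0$, some star network satisfies
$$\left|\frac{\sigma(m)}{\varepsilon\omega}-f(m)\right|\le\eta,\qquad\left|\frac{\phi(m)}{\varepsilon}-f(m)\right|\le\eta\qquad(a\le m\le b).\tag{4}$$
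In our construction, $\omega$ is the approximate oscillation frequency. Positive multiples and uniform limits of realizable functions are realizable.

## IV. Main Results: Damping Curves and Their Limits

### A. Constraints on the Damping Curve

**Lemma 1 (Complex Droop).** *Fix a network, and let $f$ be $\sigma$ or $\phi$. There is a holomorphic matrix function $X$ on $\mathbb P$, of order at most $2n$, such that*
$$f(m)=-\max\{\Re\mu:\mu\text{ is an eigenvalue of }X(m)\}\ge0.$$
*The function $f$ is continuous and superharmonic on $\mathbb P$, and bounded on $(0,\infty)$.*

*Proof.* An eigenvector of $A(m)$ has the form $(x_g,\lambda x_g,x_i)$ with $x=(x_g,x_i)\ne0$. It satisfies
$$\lambda^2x_g^HMx_g+\lambda\left(x_g^HDx_g+\|x_i\|^2/m\right)+x^HKx=0.$$
Thus $\lambda\ne0$. Dividing by $\lambda$ and taking real parts gives, for $m\in\mathbb P$,
$$\Re\lambda\left(x_g^HMx_g+\frac{x^HKx}{|\lambda|^2}\right)=-x_g^HDx_g-\|x_i\|^2\,\Re\frac1m\le0.$$
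Hence $\Re\lambda\le0$, and the principal logarithm $L(m)=\log(-A(m))$ is holomorphic on $\mathbb P$.

Take $X=A$ for $\sigma$, and $X=-\frac\pi2I+\operatorname{diag}(\mathrm jL,-\mathrm jL)$ for $\phi$. Continuity of $f$ follows from that of the eigenvalues. Superharmonicity follows from (F1) applied to $e^X$.

Clearly $\phi\le\pi/2$, and $\sigma$ is bounded on bounded real intervals. As $m\to\infty$, the polynomial $m^{-n_i}\det(\lambda I-A(m))$ converges to one of degree $2n_g$. Some eigenvalue therefore stays bounded, and so does $\sigma$. ∎

**Lemma 2 (Representation).** *Let $v_p\ge0$ be continuous superharmonic functions on $\mathbb P$, each bounded on $(0,\infty)$. If they converge pointwise on $(0,\infty)$ to a bounded continuous function $f$, then $f\in\mathcal B$.*

*Proof.* The positive axis splits $\mathbb P$ into two quadrants. In each, let $Pf$ be the Poisson integral with boundary values $f$ on the positive axis and $0$ on the imaginary half-axis. Set $Pf=f$ on the positive axis. Then $Pf$ is bounded and continuous on $\mathbb P$. Define $Pv_p$ in the same way.

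By (F2), $Pv_p\le v_p$. Thus, for $m>0$, the value $v_p(m)$ is at least the mean of $Pv_p$ over any small circle about $m$. Apply Fatou's lemma to the Poisson integral and then to the circular mean. It shows that $f(m)$ is at least the mean of $Pf$.

Therefore $Pf$ is superharmonic on $\mathbb P$ and harmonic off the positive axis. Its measure in (F3) is carried by that axis. Its harmonic part lies between $0$ and $Pf$, and so vanishes by (F2). This gives (2). ∎

### B. Characterization of Attainable Curves

**Lemma 3 (Construction).** *Let $k\ge1$, $N\ge2$ and $\xi_1,\dots,\xi_k\in\mathbb P$. Put $u(m)=\sum_pg(m,\xi_p)$. There is a continuous function $\psi$ on $(0,\infty)$ with*
$$\tanh\frac{u(m)}{2N}\le\psi(m)\le\sec^2\!\left(\frac{\pi}{2N}\right)\tanh\frac{u(m)}{2N}\tag{5}$$
*that is realizable on every $[a,b]$ with $n_g=N+k-1$. Here $\tanh\infty=1$.*

*Proof.* We define $\psi$ and then take three successive limits. Each limit uses Hurwitz's theorem on polynomials whose coefficients converge uniformly for $m\in[a,b]$. By compactness, the roots in question also converge uniformly.

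*Step 1: the target spectrum.* Put $x=1/m$ and
$$B(x)=\prod_{p=1}^k\frac{x-1/\xi_p}{x+1/\bar\xi_p},\qquad\beta(s)=\left(\frac{s-1}{s+1}\right)^N.$$
Then $|B(x)|=e^{-u(m)}<1$. Let $\psi(m)$ be the smallest real part of the $N$ roots of $\beta(s)=B(x)$.

These roots are $s=(1-z)/(1+z)$, where $z$ runs through $N$ equally spaced points on the circle of radius $\rho=e^{-u(m)/N}$. Each satisfies
$$\Re s=\frac{1-\rho^2}{|1+z|^2}\ge\frac{1-\rho}{1+\rho}=\tanh\frac{u(m)}{2N}.$$
One point is $z=\rho e^{\mathrm j\theta}$ with $|\theta|\le\pi/N$. For it, $|1+z|\ge(1+\rho)\cos(\theta/2)$. This proves (5).

*Step 2: a matrix supported on a star.* Apply Proposition 1 to $\beta$ and to $B$. After dividing both expansions by the same positive constant, we obtain
$$F(s)=s+\mathrm j\alpha_0+\sum_{l=1}^{N-1}\frac{c_l}{s-\mathrm j\alpha_l},\qquad G(x)=d_0x+\mathrm j\tau_0+\sum_{p=1}^{k-1}\frac{d_p}{x-\mathrm j\tau_p}.$$
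The equation $\beta(s)=B(x)$ is equivalent to $F(s)=G(x)$.

For $R>0$, define a complex symmetric matrix $C_R(x)$ of order $N+k-1$ by the following entries. All other entries are zero.

| Index | Diagonal entry | Entry coupling it to the hub |
|---|---|---|
| hub | $d_0x+\mathrm j(\tau_0-\alpha_0)$ | |
| $l=1,\dots,N-1$ | $x/R+\mathrm j\alpha_l$ | $\mathrm j\sqrt{c_l}$ |
| $p=1,\dots,k-1$ | $R(x-\mathrm j\tau_p)$ | $\mathrm j\sqrt{Rd_p}$ |

Thus $C_R(x)=xE-\mathrm jH$. Here $E\succ0$ is diagonal, and $H$ is real symmetric. The off-diagonal entries of $H$ are negative on the edges of the star and zero elsewhere.

The Schur complement at the hub gives, as $R\to\infty$,
$$R^{1-k}\det(C_R(x)-sI)\longrightarrow\big[G(x)-F(s)\big]\prod_{l}(\mathrm j\alpha_l-s)\prod_p(x-\mathrm j\tau_p).$$
The limit is a polynomial of degree $N$ in $s$, and its roots are those of Step 1. Hence $N$ eigenvalues of $C_R(x)$ converge to these roots.

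Moreover, $C_R(x)/R$ converges to a diagonal matrix whose nonzero entries are the $x-\mathrm j\tau_p$. The other $k-1$ eigenvalues therefore have real parts tending to $+\infty$. Fix $R$ so that the smallest real part of an eigenvalue of $C_R(1/m)$ is within $\eta/3$ of $\psi(m)$ on $[a,b]$.

*Step 3: a second-order system.* Let
$$Q_\varepsilon(\lambda)=\lambda^2I+\frac{2\varepsilon\lambda}{m}E+I+2\varepsilon H.$$
Coefficientwise in $s$,
$$\frac{Q_\varepsilon(\mathrm j-\varepsilon s)}{2\mathrm j\varepsilon}=C_R(1/m)-sI+O(\varepsilon).$$
So $n_g$ roots of $\det Q_\varepsilon$ are $\mathrm j-\varepsilon s+o(\varepsilon)$, with $s$ running through the eigenvalues of $C_R(1/m)$. The other $n_g$ roots are their conjugates.

The decay rate and damping angle of such a root both equal $\varepsilon\Re s+o(\varepsilon)$. For all small $\varepsilon$, their minima divided by $\varepsilon$ are therefore within $2\eta/3$ of $\psi$.

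*Step 4: the network.* Set
$$M=\frac{E^{-1}}{2\varepsilon\omega},\qquad K_0=\frac{\omega}{2\varepsilon}E^{-1/2}(I+2\varepsilon H)E^{-1/2}.$$
For small $\varepsilon$, independently of $\omega$, all row sums of $K_0$ are positive. Hence $K_0$ is a star Laplacian plus a positive diagonal matrix.

The eigenvalues of the resulting star network are the $3n_g$ roots of
$$\det\left[\left(1+\frac{\lambda}{m\gamma}\right)(\lambda^2M+K_0)+\frac\lambda mI\right]=0.$$
As $\gamma\to\infty$, the bracket tends to $\omega^2M^{1/2}Q_\varepsilon(\lambda/\omega)M^{1/2}$. Thus $2n_g$ eigenvalues converge to $\omega$ times the roots of Step 3.

With $\lambda=\gamma y$, the bracket divided by $\gamma^2$ tends to $y^2(1+y/m)M$. So the other $n_g$ eigenvalues are $-m\gamma+o(\gamma)$. Their decay rates tend to $\infty$ and their damping angles tend to $\pi/2$. Hence (4) holds with $f=\psi$ for all large $\gamma$. ∎

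We can now state the main result.

**Theorem 1 (Attainable Curves).**

*(a) For every network, $\sigma$ and $\phi$ belong to $\mathcal B$.*

*(b) Every $f\in\mathcal B$ is realizable on every $[a,b]$.*

*(c) A bounded continuous function on $(0,\infty)$ is a locally uniform limit of curves $\sigma$ if and only if it belongs to $\mathcal B$. The same holds for limits of positive multiples of curves $\phi$.*

*Proof.* Lemmas 1 and 2 give the necessity in (c). With a constant sequence, they also give (a).

For (b), let $f$ have the form (2). Since $f$ is finite, $\nu$ is finite on compact sets. For $0<\theta<1$, put
$$f_\theta(m)=\int_{[\theta,1/\theta]}g(m,re^{\mathrm j\theta})\,d\nu(r).$$
The integrand is
$$g(m,re^{\mathrm j\theta})=\frac12\ln\frac{m^2+r^2+2mr\cos\theta}{m^2+r^2-2mr\cos\theta}.$$
It is continuous and increases to $g(m,r)$ as $\theta\downarrow0$. By monotone convergence and Dini's theorem, $f_\theta\to f$ uniformly on $[a,b]$.

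Next approximate $f_\theta$ uniformly by Riemann sums with positive rational weights. Repeating points where necessary, each sum has the form $u/T$, with $T>0$ and $u$ as in Lemma 3. All its points $\xi_p$ are nonreal, so $u$ is bounded on $[a,b]$.

By (5), the realizable functions $2N\psi/T$ converge uniformly to $u/T$ as $N\to\infty$. Hence $u/T$, $f_\theta$ and $f$ are realizable.

The sufficiency in (c) follows from (4) on an increasing sequence of intervals, with $\eta\to0$ and $\omega=1/\varepsilon$. ∎

**Corollary 1 (Repeated Reversals).** *Given positive gains $m_1<\dots<m_{2q+1}$ and any $\Lambda>1$, there is a star network such that, for both $f=\sigma$ and $f=\zeta$,*
$$\min_{p\ \mathrm{even}}f(m_p)>\Lambda\max_{p\ \mathrm{odd}}f(m_p).$$

*Proof.* In Lemma 3, take the even-indexed gains as the points $\xi_p$. By (5), $\psi\ge1$ at these gains, while $\psi\to0$ at the others as $N\to\infty$. Choose $N$ large, and then $\eta$ and $\varepsilon$ small. ∎

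*Remark 1.* These examples lie in the simplest regime of [1], with uniform connection strength and no generator damping. Their worst mode oscillates near $\omega$, which can be placed in the inter-area band. Since $\gamma$ can be arbitrarily large, the slow-mode condition $|\lambda|\ll m\|K_{ii}\|_2$ holds with any desired margin.

The bound $m^*$ of [1, Corollary 1] is then $O(1/\gamma)$, so all the reversals occur above it. This does not contradict a necessary condition. It shows that exceeding $m^*$ by any fixed factor is not sufficient for damping to improve as the droop decreases.

### C. Analytical Design Insights

Although monotonicity fails, a sufficient design rule survives. For $0\le m\le a$, let
$$\Phi(m)=\int_0^m\frac{dx}{\sqrt{(a^2-x^2)(b^2-x^2)}}.$$
Define
$$h(m)=\begin{cases}\Phi(m)/\Phi(a),&0<m<a,\\1,&a\le m\le b,\\\Phi(ab/m)/\Phi(a),&m>b.\end{cases}$$

**Theorem 2 (Design Rule).** *Let $f$ be $\sigma$, $\phi$ or $\zeta$. Every network satisfies*
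$$f(m)\ge h(m)\min_{[a,b]}f\qquad(m>0).\tag{6}$$
*At no $m$ can $h(m)$ be replaced by a larger network-independent constant, even for star networks.*

*Proof.* The Schwarz–Christoffel map $\Phi$ takes the first quadrant onto a rectangle. We have $\Re\Phi=0$ on the imaginary half-axis and $\Re\Phi=\Phi(a)$ on $[a,b]$. On each of $(0,a)$ and $(b,\infty)$, $\Im\Phi$ is constant.

By reflection, $\Re\Phi/\Phi(a)$ extends to a continuous function on $\mathbb P$ with values in $[0,1]$. It is harmonic off $[a,b]$, equals $1$ there, and tends to $0$ on the imaginary axis. By (F2), these properties determine it, so it is invariant under $m\mapsto ab/m$. It therefore agrees with $h$ on the positive axis, and we also call it $h$.

For $f=\sigma$ or $\phi$, apply (F2) to $f-h\min_{[a,b]}f$ on $\mathbb P\setminus[a,b]$. This proves (6). The case of $\zeta$ follows because $\sin(ht)\ge h\sin t$ for $0\le t\le\pi/2$.

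Finally, $h$ is harmonic off $[a,b]$ and takes its maximum on $[a,b]$, so it is superharmonic. Lemma 2 gives $h\in\mathcal B$. By Theorem 1, it is realizable on an interval containing both $m$ and $[a,b]$. As $\eta,\varepsilon\to0$, the ratio $f(m)/\min_{[a,b]}f$ tends to $h(m)$ for all three choices of $f$. ∎

Theorem 2 needs the damping on a whole interval, whereas a parameter sweep tests finitely many gains. To compare the two, we use an estimate obtained by classical interpolation.

**Proposition 2.** *Let $\Omega\supset[a,b]$ be an open disc or half-plane, and let $Z\subset\Omega$ be compact. There are $C\ge1$ and $c\in(0,1]$ with the following property. Let $a=m_1<\dots<m_k=b$ be equally spaced, and let $0\le t\le k$. If $y$ is holomorphic on $\Omega$, with $|y|\le1$ and all $|y(m_p)|\le e^{-t}$, then $|y|\le Ce^{-ct}$ on $Z$.*

*Proof.* See the Appendix. ∎

**Theorem 3 (Finite Sweeps).** *Let $f$ be $\sigma$, $\phi$ or $\zeta$, and let $k\ge2$.*

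*(a) There is $c>0$, depending only on $a$ and $b$, such that for equally spaced gains $a=m_1<\dots<m_k=b$, every network with $n$ states satisfies*
$$\min_{[a,b]}f\ge c\,\min\{1,k/n\}\,\min_pf(m_p).$$

*(b) For any $k$ gains $m_p\in[a,b]$ and any $n\ge6k$ divisible by $3$, some star network with $n$ states satisfies*
$$\min_{[a,b]}f<\frac{30}{\ln(b/a)}\,\frac kn\,\min_pf(m_p).$$

*Proof.* For (b), apply Lemma 3 with $\xi_p=m_p$ and $N=n/3-k+1>n/6$. Then $\psi(m_p)\ge1$. By (1), some $m_*\in[a,b]$ has $u(m_*)\le k\pi^2/(2\ln(b/a))$. By (5),
$$\psi(m_*)\le\frac{u(m_*)}{N}\le\frac{3\pi^2k}{n\ln(b/a)}.$$
Since $3\pi^2<30$, small $\eta$ and $\varepsilon$ give the claim.

For (a), it suffices to treat $\sigma$ and $\phi$, because $2\phi/\pi\le\zeta\le\phi$. Let $X$ be the matrix function of Lemma 1, of order $d\le2n$. We may assume that $\min_pf(m_p)>0$, and rescale $X$ so that this minimum is $1$.

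Fix $m_*\in[a,b]$ and put $\delta=f(m_*)$. The minimum principle gives $\delta>0$. After adding a constant imaginary multiple of $I$ to $X$, we may assume that $-\delta$ is an eigenvalue of $X(m_*)$. All constants below depend only on $a$ and $b$.

*Step 1: traces.* Fix an open disc $\Omega\supset[a,b]$ with closure in $\mathbb P$. For $t\ge0$, let $T_t(m)=\operatorname{tr}e^{tX(m)}$. Then $|T_t|\le d$ on $\mathbb P$, and $|T_t(m_p)|\le de^{-t}$. Proposition 2, applied on $\mathbb P$, gives
$$|T_t|\le C_1d\,e^{-c_1t}\quad\text{on }\Omega,\qquad0\le t\le k.\tag{7}$$
If $\delta>c_1/2$, we are done. Assume from now on that $\delta\le c_1/2\le1/2$.

*Step 2: the two-point bound.* The function
$$V(m)=\det\left[(X(m)+\delta I)(X(m)-\delta I)^{-1}\right]$$
is holomorphic on $\mathbb P$, with $|V|\le1$ and $V(m_*)=0$. Put $w(t)=2\sinh(\delta t)/t\le2\delta e^{\delta t}$. Frullani's integral gives
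$$\frac{\mu+\delta}{\mu-\delta}=\exp\left(-\int_0^\infty w(t)e^{\mu t}\,dt\right)\qquad(\Re\mu<-\delta).$$
Multiplying over the eigenvalues of $X(m_p)$, we obtain
$$V(m_p)=\exp\left(-\int_0^\infty w(t)T_t(m_p)\,dt\right).\tag{8}$$
Hence $|V(m_p)|\ge e^{-4\delta d}$. The Schwarz lemma gives $|V(m_p)|\le(b-a)/(b+a)$. Therefore
$$\delta d\ge\frac14\ln\frac{b+a}{b-a}.\tag{9}$$

*Step 3: gaining the factor $k$.* Suppose that $\delta d\le\kappa k$, where $\kappa\in(0,1/16]$ is chosen below. We cancel most of the integral in (8) by setting
$$W(m)=V(m)\exp\left(\int_0^kw(t)T_t(m)\,dt\right).$$
Then $W$ is holomorphic and $W(m_*)=0$. By (7), $|W|\le e^{C_2\kappa k}$ on $\Omega$, where $C_2=4C_1/c_1$.

By (8), $W(m_p)=e^{z_p}$ with
$$|z_p|\le4\delta d\,e^{-k/2}\le\tfrac k4e^{-k/2}\le e^{-k/4}.$$
Thus $|W(m_p)-1|\le2e^{-k/4}$. Apply Proposition 2 on $\Omega$ to $y=\frac12e^{-C_2\kappa k}(W-1)$, with $t=k/4$ and $Z=[a,b]$. Evaluating at $m_*$ gives
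$$\tfrac12e^{-C_2\kappa k}\le C_3e^{-c_3k/4}.$$

Choose $\kappa=\min\{1/16,\,c_3/(8C_2)\}$. The last inequality then forces $k\le k_0:=8\ln(2C_3)/c_3$. So for $k>k_0$ we must have $\delta>\kappa k/d$. For $k\le k_0$, (9) gives a lower bound of the same order. ∎

*Remark 2.* Suppose a sweep records only the worst-mode damping at gains chosen in advance. By Theorem 3, a number of gains proportional to $n$ is necessary and sufficient to certify the whole range within a constant factor. The lower bound does not apply to methods that use other information about $A(m)$.

## V. Numerical Results

The values below come from the formulas above. No time-domain simulation is involved. We use the 2–5% droop range considered in [1]. Only ratios of gains matter.

If the worst damping ratio is at least $\zeta_0$ throughout this range, Theorem 2 gives the following guarantees, rounded down.

| Droop | 0.5% | 1% | 1.5% | 10% | 20% |
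|---|---|---|---|---|---|
| Guaranteed $\zeta/\zeta_0$ | 0.154 | 0.321 | 0.526 | 0.321 | 0.154 |

With $K$ fixed, doubling every storage unit at 2% droop is equivalent to using 1% droop. At least 32% of $\zeta_0$ then remains, whatever the size or topology of the network. A guarantee of 33% is false.

Testing only the endpoints guarantees much less. Take $\xi_p=2\%,5\%$ and $N=15$ in Lemma 3. At 3% droop, $u=\ln20$. By (5), there is a lightly damped 16-machine network whose damping at 3% is below $0.11$ times its damping at either endpoint.

Similarly, take $\xi_p=2\%,3\%,4\%,5\%$ and $N=13$. At 2.5% droop, $u=\ln1287$. This gives a 16-machine network whose damping there is below $0.28$ times each of the four tested values.

## VI. Conclusions

For the reduced lossless model, the representation (2) describes all bounded continuous limits of worst-mode decay-rate curves. It allows any number of deep reversals, so the single critical gain seen in [1] is not a general property of the model. What does hold for every network is the optimal rule (6). A sweep of $k$ gains guarantees a fraction of order $\min\{1,k/n\}$.

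The extremal networks are lightly damped and finely tuned. They limit what can be proved in general, and need not resemble typical grids. We have not determined the attainable damping-ratio curves at a prescribed finite damping level, or the effect of measurement filters and line losses.

## Appendix: Proof of Proposition 2

For $x\in[a,b]$, let $\beta_x$ be a Möbius map of $\Omega$ onto the unit disc that vanishes at $x$. By compactness, there are $\theta\in(0,1)$ and $c_0>0$ such that, for all $x,x'\in[a,b]$,
$$|\beta_x|\le\theta\ \text{ on }Z,\qquad|\beta_x(x')|\ge c_0|x-x'|.$$

For an integer $1\le q\le k$, select the nodes $x_p=m_{1+(p-1)\lfloor k/q\rfloor}$, $p=1,\dots,q$. They satisfy $|x_p-x_l|\ge|p-l|(b-a)/(2q)$. Also,
$$(p-1)!\,(q-p)!\ge2^{1-q}(q-1)!\ge2^{1-q}q^{q-1}e^{-q}.$$
It follows that
$$\prod_{l\ne p}|\beta_{x_l}(x_p)|\ge\left(\frac{c_0(b-a)}{4}\right)^{q-1}e^{-q}.$$
Hence the interpolant
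$$J(z)=\sum_{p=1}^qy(x_p)\prod_{l\ne p}\frac{\beta_{x_l}(z)}{\beta_{x_l}(x_p)}$$
satisfies $|J|\le e^{Lq-t}$ on $\Omega$, for a constant $L\ge1$ independent of $k$, $q$ and $t$.

The difference $y-J$ vanishes at all $q$ nodes. Repeated use of the Schwarz lemma gives
$$|y|\le e^{Lq-t}+\left(1+e^{Lq-t}\right)\theta^q\quad\text{on }Z.$$
If $t\ge2L$, take $q=\lfloor t/(2L)\rfloor\le k$. Then $|y|\le e^{-t/2}+2\theta^{t/(2L)-1}$ on $Z$, which has the required form. If $t<2L$, the claim follows from $|y|\le1$ after enlarging $C$. ∎
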